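# THE OPTIMAL $L^2$ GAUSSIAN COUPLING OF KAPLAN–MEIER PROCESSES AND OF THEIR INCREMENTS, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, how closely the Kaplan–Meier process can be coupled with its Gaussian limit in $L^2[a,b]$. The lifetime and censoring distributions $F$ and $G$ are continuous, the interval lies inside the range of the data, and $F$ has a positive continuous density near it. The least mean integrated squared error is asymptotic to
$$\frac{\log n}{12\sqrt3\,\pi\,n}\int_a^b\frac{dx}{(1-G(x))^2}.$$
In particular, we obtain the exact asymptotics of the quadratic Wasserstein distance in Donsker's theorem. To first order, all optimal couplings have the same error, an explicit log-correlated quadratic functional of the Gaussian process. If an event of vanishing probability may be discarded, the constant is halved. We prove the corresponding laws for increment functions of size $n^{-\gamma+o(1)}$, $0\le\gamma<1$.

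*Key words and phrases.* Random censorship, Hungarian construction, optimal transport, increments of empirical processes, Wiener chaos.

## 1. Statistical motivation and main results

Let $X_1,X_2,\dots$ be independent lifetimes with distribution function $F$. Let $Y_1,Y_2,\dots$ be independent censoring times with distribution function $G$, independent of the lifetimes. One observes $Z_i=X_i\wedge Y_i$ and $\delta_i=1\{X_i\le Y_i\}$ for $i\le n$. The uncensored case $G\equiv0$ is allowed. Write $1-H=(1-F)(1-G)$ and $\Lambda=-\log(1-F)$. Let $F_n,G_n$ be the estimators of Kaplan and Meier (1958), and put
$$\alpha_n=n^{1/2}(F_n-F),\qquad \xi_n(h,x;s)=\alpha_n(x+hs)-\alpha_n(x).$$

Deheuvels and Einmahl (2000), following Deheuvels and Mason (1992), obtained functional limit laws for $\xi_n$ over the whole range of sizes $h$. When $nh/\log n\to\infty$, the limit sets are Strassen sets, as for a Gaussian process. The discreteness of the data shows only when $nh=O(\log n)$. We ask how far from Gaussian the larger increments are, and measure this by the error of the best coupling. It turns out that every octave of sizes between $1/n$ and $1$ contributes the same amount.

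Fix $0<a'<a<b<b'$ and a positive continuous weight $\Psi$ on $[a',b']$. We use the following conditions.

- **(F1)** $F(0)=G(0)=0$, $F$ and $G$ are continuous on $[0,b']$, and $H(b')<1$.
- **(F2)** $f=F'$ exists and is continuous and positive on $[a',b']$.
- **(H)** $h_n\to0$ and $\log(1/h_n)/\log n\to\gamma\in[0,1)$.

On $[0,b']$, the weak limit of $\alpha_n$ is the continuous centered Gaussian process $\mathcal G$ with
$$\mathbb E\,\mathcal G(x)\mathcal G(y)=(1-F(x))(1-F(y))\int_0^{x\wedge y}\frac{d\Lambda}{1-H}.$$
A *coupling* is any joint construction of the observations and of a copy $\mathcal G_n$ of $\mathcal G$. Its normalized error is $\mathcal E_n=n^{1/2}(\alpha_n-\mathcal G_n)$. We study
$$\mathcal I_n=\int_a^b\mathcal E_n(x)^2\,\Psi(x)\,dx,\qquad
\mathcal J_n=\int_a^b\!\!\int_0^1\{\mathcal E_n(x+h_ns)-\mathcal E_n(x)\}^2\,ds\,\Psi(x)\,dx .$$
Thus $\mathcal J_n/n$ is the integrated squared distance between the functions $\xi_n(h_n,x;\cdot)$ and their Gaussian counterparts. Set
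$$\sigma^2=\frac1{12\sqrt3\,\pi},\qquad \Theta=\int_a^b\frac{\Psi(x)}{(1-G(x))^2}\,dx .$$

**THEOREM 1.1.** *Under (F1) and (F2), with the infimum taken over all couplings,*
$$\inf\mathbb E\,\mathcal I_n\sim\sigma^2\Theta\log n. \tag{1.1}$$
*If (H) also holds, then*
$$\inf\mathbb E\,\mathcal J_n\sim2\sigma^2\Theta\log(nh_n). \tag{1.2}$$

The next theorem identifies the error itself. Put $\varsigma=f/(1-G)$. The process
$$W(x)=\int_{a'}^x\varsigma^{-1/2}(d\mathcal G_n+\mathcal G_n\,d\Lambda) \tag{1.3}$$
is a standard Wiener process on $[a',b']$. Extend it to $\mathbb R$ with independent increments. With $r^2=y^2-yy'+y'^2$, define a kernel and a double Wiener–Itô integral by
$$k_n(y,y')=-\frac{y+y'}{8\sqrt3\,\pi r^2}\Big(e^{-r^2/6}-e^{-n^2r^2/6}\Big),\qquad
V_n(x)=\iint k_n(y-x,y'-x)\,dW(y)\,dW(y'). \tag{1.4}$$
Write $\log_+u=\max(\log u,0)$. We show in Section 4.1 that
$$\mathbb E\,V_n(x)V_n(x')=\sigma^2\log_+\frac1{|x-x'|\vee n^{-1}}+O(1). \tag{1.5}$$

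**THEOREM 1.2.** *Under (F1) and (F2), every sequence of couplings with $\mathbb E\,\mathcal I_n=O(\log n)$ satisfies*
$$\mathbb E\,\mathcal I_n=\sigma^2\Theta\log n+\mathbb E\int_a^b\Big\{\mathcal E_n-\frac{V_n}{1-G}\Big\}^2\Psi\,dx+o(\log n). \tag{1.6}$$

Call a sequence of couplings *optimal* if $\mathbb E\,\mathcal I_n\sim\sigma^2\Theta\log n$. By (1.6), this holds if and only if, in $L^2(\mathbb P\otimes dx)$ on $[a,b]$,
$$\alpha_n=\mathcal G_n+\frac{V_n}{n^{1/2}(1-G)}+o\Big(\sqrt{\frac{\log n}n}\Big). \tag{1.7}$$
This is a Cornish–Fisher expansion for the whole path.

**REMARK 1.1.** (i) The constants do not involve $f$. Censoring enters through the square of $1/(n(1-G))$, the local jump size of $F_n$.

(ii) By (1.7), the class of optimal couplings does not depend on $\Psi$.

(iii) The dyadic construction is not optimal. Even with its rounding errors removed, it loses a factor $\sqrt3\pi/(4\log2)\approx1.96$ (Remark 4.1).

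We now relate these results to earlier work. Komlós, Major and Tusnády (1975) constructed couplings with $\sup|\mathcal E_n|=O(\log n)$ in the uncensored case. Bretagnolle and Massart (1989) gave explicit constants. Censored versions are due to Burke, Csörgő and Horváth (1981, 1988), Major and Rejtő (1988) and Csörgő (1996).

In the supremum norm, the order $\log n$ cannot be improved. For lower bounds, see Berthet (2010) and the preprint arXiv:2612.19842. Such bounds come from rare short intervals, which contribute little to an integral. An upper bound $\mathbb E\,\mathcal I_n=O(\log n)$ can be extracted from the dyadic construction. We know of no published lower bound for $\mathbb E\,\mathcal I_n$ that tends to infinity.

In fixed dimension, the leading term of the Wasserstein distance in the central limit theorem is described by Rio (2011) and Bonis (2024). Here the analogous term diverges logarithmically. The same happens in the planar matching problem of Ajtai, Komlós and Tusnády (1984), whose constant was found by Ambrosio, Stra and Trevisan (2019). From the latter we borrow the strategy of linearizing the transport problem and regularizing it by a heat kernel. The use of a flow to realize a linearized transport goes back to Dacorogna and Moser (1990).

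Section 2 treats convergence in probability, Section 3 gives applications, and Section 4 contains the proofs of the theorems.

## 2. Optimal couplings in probability

One might expect (1.1) to describe the least typical value of $\mathcal I_n$ as well. It does not. Increments much larger than $n^{-1/2}$ can be matched at almost no cost outside an event of small probability. The same threshold appears in Carter's (2002) comparison of multinomial and normal experiments.

**THEOREM 2.1.** *Assume (F1) and (F2).*

*(i) For every sequence of couplings and every $\varepsilon>0$,*
$$\mathbb P\{\mathcal I_n/\log n\ge\tfrac12\sigma^2\Theta-\varepsilon\}\to1 .$$
*For some sequence of couplings, $\mathcal I_n/\log n\to\frac12\sigma^2\Theta$ in probability.*

*(ii) Under (H), both assertions hold for $\mathcal J_n$, with $\frac12\sigma^2\Theta$ replaced by $2\sigma^2\Theta\min(1-\gamma,\frac12)$.*

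*(iii) If $\mathbb P\{\mathcal I_n\le c\,\sigma^2\Theta\log n\}\to1$ for some $c<1$, then $\mathbb E\,\mathcal I_n/\log n\to\infty$.*

**REMARK 2.1.** The increments which Deheuvels and Einmahl (2000) call standard thus fall into two classes. For $\gamma\ge1/2$, the constants in mean and in probability agree. For $\gamma<1/2$, the constant in probability is the smaller one and no longer depends on $\gamma$. By (iii), no coupling is optimal for $\mathcal I_n$ in both senses.

## 3. Applications

### 3.1. Donsker's theorem

Let $a_n$ be the uniform empirical process on $[0,1]$.

**COROLLARY 3.1.** *With the infimum taken over all couplings of $a_n$ with a Brownian bridge $B$,*
$$\inf\mathbb E\int_0^1(a_n-B)^2\,dx\sim\frac{\log n}{12\sqrt3\,\pi\,n}.$$

PROOF. For the lower bound, apply (1.1) with $G\equiv0$, $F$ uniform and $\Psi\equiv1$, and let $a\downarrow0$, $b\uparrow1$. The upper bound follows from Proposition 4.2 below with $\mathcal T=\{0,1\}$ and $t_1=1$. □

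### 3.2. The distribution of the error

In the rest of this section we assume (F1) and (F2).

**COROLLARY 3.2.** *Let the couplings be optimal, and let $U$ be an independent uniform point of $[a,b]$. Then $(1-G(U))\,\mathcal E_n(U)/\sqrt{\log n}$ converges in law to $N(0,\sigma^2)$.*

PROOF. By (1.7) and stationarity, it suffices to consider $V_n(0)=\sum_j\lambda_j(N_j^2-1)$. Here the $N_j$ are independent standard normal variables and the $\lambda_j$ are the eigenvalues of $k_n$. Since $|k_n(y,y')|\le C/(|y|+|y'|)$, Hilbert's inequality bounds the $\lambda_j$ uniformly. The variance is $\sigma^2\log n+O(1)$, so Lindeberg's theorem applies. □

### 3.3. Density and cumulative hazard estimators

Let $K$ be a right-continuous, compactly supported kernel of bounded variation. Put
$$f_n(x)=h_n^{-1}\!\int K\Big(\frac{y-x}{h_n}\Big)dF_n(y),\qquad
\tilde f_n(x)=h_n^{-1}\!\int K\Big(\frac{y-x}{h_n}\Big)d\big(F+n^{-1/2}\mathcal G_n\big)(y).$$

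**COROLLARY 3.3.** *Assume (H), and let $a<a_1<b_1<b$. For every optimal sequence of couplings,*
$$\frac{(nh_n)^2}{\log(nh_n)}\,\mathbb E\int_{a_1}^{b_1}(f_n-\tilde f_n)^2dx\ \to\ \sigma^2\sum_u\{K(u)-K(u-)\}^2\int_{a_1}^{b_1}\frac{dx}{(1-G)^2}.$$

PROOF. For almost every $x$ we have $nh_n(f_n-\tilde f_n)(x)=-\int\mathcal E_n(x+h_nu)\,dK(u)$. By (1.7) and Minkowski's inequality, we may replace $\mathcal E_n(x+h_nu)$ by $V_n(x+h_nu)/(1-G(x))$. Since $dK$ has total mass zero, (1.5) gives
$$\mathbb E\Big\{\int V_n(x+h_nu)\,dK(u)\Big\}^2=\sigma^2\iint\log\frac1{|u-u'|\vee(nh_n)^{-1}}\,dK(u)\,dK(u')+O(1).$$
Divide by $\log(nh_n)$ and use dominated convergence. □

We do not claim that this is the best coupling for a single fixed kernel.

**COROLLARY 3.4.** *Let $\Lambda_n$ be the Nelson–Aalen estimator. Then*
$$\inf\mathbb E\int_a^b\Big\{n^{1/2}(\Lambda_n-\Lambda)-\frac{\mathcal G_n}{1-F}\Big\}^2\Psi\,dx\sim\frac{\sigma^2\log n}n\int_a^b\frac{\Psi\,dx}{(1-H)^2}.$$

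PROOF. Combine Lemma 4.1 below with (1.1) for the weight $\Psi/(1-F)^2$. □

## 4. Proofs

### 4.1. Preliminary results and notation

Write $L=\log n$, and let $\|\cdot\|_p$ be the norm of $L^p(\mathbb P)$. Constants $C,c>0$ may change from line to line. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$; for random variables, this is meant in every $L^p(\mathbb P)$. For centered Gaussian $X$, put ${:}X^2{:}=X^2-\mathbb EX^2$ and ${:}X^3{:}=X^3-3X\,\mathbb EX^2$.

**FACT 4.1** (Komlós, Major and Tusnády, 1975). For each $N\ge1$ there is a coupling of $a_N$ with a Brownian bridge $B$ such that $\big\|\sup|a_N-B|\big\|_2\le CN^{-1/2}\log(N+1)$.

**FACT 4.2** (Janson, 1997, Chapters 5 and 6). If $X$ belongs to the second Wiener chaos, then $\|X\|_p\le p\|X\|_2$ for $p\ge2$, and $\mathbb P(|X|>x\|X\|_2)\le Ce^{-cx}$.

Let $M_i(x)=\delta_i1\{Z_i\le x\}-\Lambda(x\wedge Z_i)$, and set
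$$\zeta_i(x)=(1-F(x))\int_0^x\frac{dM_i}{1-H},\qquad\bar\alpha_n=n^{-1/2}\sum_{i\le n}\zeta_i .$$
The $\zeta_i$ are independent and centered, with the covariance of $\mathcal G$. On $[a',b']$,

$$d\zeta_i=\text{a mass }\frac{\delta_i}{1-G(Z_i)}\text{ at }Z_i,\ \text{ plus a density bounded by }C. \tag{4.1}$$

The following linearization is standard; compare Major and Rejtő (1988).

**LEMMA 4.1.** *The suprema over $[0,b']$ of $|\alpha_n-\bar\alpha_n|$ and of $|n^{1/2}(\Lambda_n-\Lambda)-\bar\alpha_n/(1-F)|$ have second moments $O(1/n)$.*

PROOF. The number at risk at $x$ is $r_n(x)=n(1-F_n(x-))(1-G_n(x-))$. Stop when it falls below $n(1-H(b'))/2$. This happens before $b'$ with exponentially small probability, and that event may be ignored.

Let $M=\sum_{i\le n}M_i$. Up to the stopping time, Gill (1980, Section 3.2) gives
$$\frac{F_n-F}{1-F}(x)=\frac1n\int_0^x\frac{dM(y)}{(1-F(y))(1-G_n(y-))},\qquad(\Lambda_n-\Lambda)(x)=\int_0^x\frac{dM}{r_n},$$
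and all denominators in the first integral are bounded below. The same identity for $G_n$, with Doob's inequality, gives $\mathbb E\sup(G_n-G)^2=O(1/n)$ up to that time.

Hence $(\alpha_n-\bar\alpha_n)/(1-F)$ is $n^{-1/2}$ times the integral against $M$ of a predictable function with second moment $O(1/n)$. Since $d\langle M\rangle\le n\,d\Lambda$, Doob's inequality yields the first claim. The second follows in the same way. □

Let $p_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. For $0<2t_0\le t_1\le1$, define
$$X_t=-\tfrac12\,p_t'*{:}(p_t*dW)^2{:}\,,\qquad V_{t_0,t_1}=\int_{t_0}^{t_1}X_t\,dt. \tag{4.2}$$
Let $\Sigma$ be the sum of the squared deviations of $x,y,y'$ from their mean. Then
$$\int p_t(z-x)p_t(z-y)p_t(z-y')\,dz=\frac{e^{-\Sigma/4t}}{4\sqrt3\,\pi t}. \tag{4.3}$$
Differentiating in $x$ and integrating in $t$ shows that $V_n=V_{n^{-2},1}$.

Put $T=t+t'$ and $z=x-x'$. Using $p_T^2=(8\pi T)^{-1/2}p_{T/2}$, we get
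$$\mathbb E X_t(x)X_{t'}(x')=\tfrac12\iint p_t'(x-y)\,p_{t'}'(x'-y')\,p_T(y-y')^2\,dy\,dy'
=\frac{\sigma^2}{2T^2}\Big(1-\frac{z^2}{3T}\Big)e^{-z^2/6T}.$$
Integration in $t$ and $t'$ gives, uniformly,
$$\mathbb E\,V_{t_0,t_1}(x)V_{t_0,t_1}(x')=\sigma^2\log_+\frac{\sqrt{t_1}}{|z|\vee\sqrt{t_0}}+O(1). \tag{4.4}$$
This contains (1.5).

We also need a rough version. Suppose that $X_t(x)=\int\kappa_t(x,y)\,{:}u_t(y)^2{:}\,dy$, where $u$ is centered Gaussian and
$$|\kappa_t(x,y)|\le Ct^{-1/2}p_{2t}(x-y),\qquad|\mathbb Eu_t(y)u_{t'}(y')|\le Cp_{2T}(y-y').$$
Then
$$|\mathbb EX_t(x)X_{t'}(x')|\le C(tt')^{-1/2}\,T^{-1}e^{-z^2/12T}. \tag{4.5}$$
Since $\int_0^T\{t(T-t)\}^{-1/2}dt=\pi$, the covariance of $\int_{t_0}^{t_1}X_t\,dt$ is at most $C\{1+\log_+(\sqrt{t_1}/(|z|\vee\sqrt{t_0}))\}$ in absolute value.

### 4.2. Lower bounds, and proof of Theorem 1.2

The lower bounds come from a cubic statistic. Its mean detects the skewness of the increments, and its gradient is the field (4.2).

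Fix $0\le\gamma<1$, $0<\theta\le1-\gamma$ and $0<\varepsilon<\theta/4$. Cut $[a,b]$ into blocks $I$ of equal length $\lambda=n^{-\gamma-\varepsilon+o(1)}$, and set
$$t_0=n^{-2+2\varepsilon},\qquad t_1=n^{-2+2\theta-6\varepsilon}.$$
Let $f_I,G_I,\varsigma_I$ be the values of $f,G,\varsigma$ at the center of $I$. Given weights $0\le\Psi_I\le C$, put
$$\langle g,g'\rangle=\sum_I\Psi_I\int_Igg'\,dx,\qquad|g|^2=\langle g,g\rangle,\qquad
S_n=\sigma^2(\theta-4\varepsilon)L\sum_I\frac{\lambda\Psi_I}{(1-G_I)^2}.$$

Consider an arbitrary coupling. On each block $I$, let $g$ be $n^{1/2}(\bar\alpha_n-\mathcal G_n)$ minus its average over $I$, and let $V=V_{t_0,t_1}/(1-G_I)$.

**LEMMA 4.2.** *We have $\big\||V|^2-S_n\big\|_2=o(L)$. Moreover, there are random variables $T_n$ and $R_n$ such that*
$$|\langle g,V\rangle-T_n|\le R_n(1+|g|)+Cn^{-\varepsilon/4}|g|^2,$$
$$\mathbb ET_n=S_n+o(L),\qquad\operatorname{Var}T_n\le Cnt_1,\qquad\mathbb ER_n^2=o(L).$$

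PROOF. *Step 1.* Let $I^\circ$ be $I$ with a margin of length $\lambda n^{-\varepsilon/2}$ removed at each end. This margin exceeds $n^\varepsilon\sqrt{t_1}$. So, for $t_0\le t\le t_1$, the kernels $p_t$ and $p_t'$ are negligible beyond it.

By (4.4), $\mathbb E|V|^2=S_n+O(1)$. If $|x-x'|>2\lambda$, then $V(x)$ and $V(x')$ are independent up to negligible terms. Their fourth moments are $O(L^2)$ by Fact 4.2. Hence $\operatorname{Var}|V|^2=o(L^2)$, which proves the first claim.

*Step 2.* For $y\in I^\circ$, put $u_t^\eta(y)=\int_Ip_t(y-x)\,d\eta(x)$. Write $u$ and $\tilde u$ for the cases $\eta=\mathcal G_n$ and $\eta=\bar\alpha_n$, and put $v=\mathbb Eu^2$. Define
$$\Phi(\eta)=\frac16\sum_I\frac{\Psi_I}{f_I}\int_{t_0}^{t_1}\!\!\int_{I^\circ}\{(u^\eta)^3-3vu^\eta\}\,dy\,dt,\qquad T_n=n^{1/2}\{\Phi(\bar\alpha_n)-\Phi(\mathcal G_n)\}.$$
Let $z=u^{\zeta_1}$. By (4.1),
$$|z|\le Ct^{-1/2},\qquad\int|z|\,dy\le C,\qquad\mathbb E|z|^p\le C_pt^{-(p-1)/2}\quad(p\ge1).$$
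As $n\sqrt t\ge1$, Rosenthal's inequality gives
$$\|u\|_p+\|\tilde u\|_p\le C_p\,t^{-1/4}. \tag{4.6}$$
The uncensored observations have subdensity $f(1-G)$. So (4.1) and (4.3) give, uniformly,
$$n^{1/2}\,\mathbb E\tilde u^3=\mathbb Ez^3=\int_I\frac{p_t(y-x)^3f(x)}{(1-G(x))^2}\,dx+O(t^{-1/2})=\frac{1+o(1)}{4\sqrt3\,\pi t}\,\frac{f_I}{(1-G_I)^2}.$$
By symmetry, $\mathbb E\Phi(\mathcal G_n)=0$. Since $\log(t_1/t_0)=2(\theta-4\varepsilon)L$, we obtain $\mathbb ET_n=S_n+o(L)$.

Now remove the summand $n^{-1/2}\zeta_1$ from $\bar\alpha_n$. Condition on $\zeta_1$, and apply Minkowski's inequality with (4.6) for the remaining sum. The change in $\Phi$ has $L^2$ norm at most
$$C\int_{t_0}^{t_1}\big(n^{-1/2}t^{-1/2}+n^{-1}t^{-3/4}+n^{-3/2}t^{-1}\big)dt\le C(t_1/n)^{1/2}.$$
The Efron–Stein inequality gives $\operatorname{Var}\Phi(\bar\alpha_n)\le Ct_1$. The same bound holds for $\Phi(\bar\alpha_N)$ for all $N\ge n$. Letting $N\to\infty$ gives it for $\Phi(\mathcal G_n)$. Hence $\operatorname{Var}T_n\le Cnt_1$.

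*Step 3.* Integration by parts shows that $n^{1/2}(\tilde u-u)=p_t'*(g1_I)$ on $I^\circ$, up to negligible terms. Also
$$\tilde u^3-u^3=3u^2(\tilde u-u)+(2u+\tilde u)(\tilde u-u)^2.$$
Put $V_I=-\frac12\int_{t_0}^{t_1}p_t'*(1_{I^\circ}{:}u_t^2{:})\,dt$. Up to negligible terms,
$$T_n=\sum_I\frac{\Psi_I}{f_I}\Big\{\int_IgV_I\,dx+\frac1{6n^{1/2}}\int_{t_0}^{t_1}\!\!\int_{I^\circ}(2u+\tilde u)\big(p_t'*(g1_I)\big)^2dy\,dt\Big\}.$$
By (4.6) and Hölder's inequality, the points $(t,y)$ at which $|2u+\tilde u|>n^{\varepsilon/4}t^{-1/4}$ contribute negligibly to the double integrals. Since $\int|p_t'|\le Ct^{-1/2}$, the other points contribute at most
$$Cn^{-1/2+\varepsilon/4}\,t_0^{-1/4}\,|g|^2=Cn^{-\varepsilon/4}|g|^2.$$

*Step 4.* It remains to prove that, uniformly in $I$,
$$\mathbb E\int_I(V_I/f_I-V)^2dx=o(\lambda L). \tag{4.7}$$
By (1.3), $d\mathcal G_n=\varsigma^{1/2}dW-\mathcal G_n\,d\Lambda$. The drift changes ${:}u_t^2{:}$ by $O(t^{-1/4})$ in $L^2(\mathbb P)$. It therefore changes $V_I(x)$ by $O(t_1^{1/4})$, and we drop it.

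Let $x\in I$ be at least two margins from the ends of $I$. Up to negligible terms, $V_I(x)$ is then a double Wiener integral. Its kernel is that of $V_{t_0,t_1}(x)$, multiplied by $\{\varsigma(y)\varsigma(y')\}^{1/2}$ on $I\times I$ and by zero elsewhere. By continuity of $\varsigma$,
$$\|V_I(x)-\varsigma_IV_{t_0,t_1}(x)\|_2=o(L^{1/2}).$$
The other points of $I$ have measure $o(\lambda)$, and there both terms have variance $O(L)$ by (4.5). Since $\varsigma_I/f_I=1/(1-G_I)$, this proves (4.7). The Cauchy–Schwarz inequality completes the proof. □

**PROOF OF THE LOWER BOUNDS IN THEOREMS 1.1 AND 2.1.** We use $|g|^2\ge2\langle g,V\rangle-|V|^2$.

Along any subsequence on which $\mathbb E|g|^2=O(L)$, Lemma 4.2 gives
$$\mathbb E\langle g,V\rangle=S_n+o(L). \tag{4.8}$$
So in all cases $\mathbb E|g|^2\ge S_n-o(L)$.

If $\theta\le1/2$, then $nt_1\to0$. On the event $\{|g|^2\le S_n\}$, we then have $\langle g,V\rangle=S_n+o_P(L)$. Hence $|g|^2\ge S_n-o_P(L)$.

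Let $D_I$ be the integral over $I$ of the squared deviation of $\mathcal E_n$ from its average on $I$. By Lemma 4.1, the same two lower bounds hold for $\sum_I\Psi_ID_I$.

For $\mathcal I_n$, take $\gamma=0$ and $\Psi_I=\min_I\Psi$. Then $\mathcal I_n\ge\sum_I\Psi_ID_I$.

For $\mathcal J_n$, take $\lambda\sim h_nn^{-\varepsilon}$. Put $\Psi_I=0$ if $I$ is within $h_n$ of $a$ or $b$. Otherwise let $\Psi_I$ be the minimum of $\Psi$ within distance $h_n$ of $I$. For any two blocks,
$$\iint_{I\times I'}\{\mathcal E_n(y)-\mathcal E_n(x)\}^2dx\,dy\ge\lambda(D_I+D_{I'}).$$
Each block of nonzero weight belongs to $(2-o(1))h_n/\lambda$ pairs with $I\times I'\subset\{0\le y-x\le h_n\}$. Therefore $\mathcal J_n\ge(2-o(1))\sum_I\Psi_ID_I$.

In both cases $S_n\sim\sigma^2(\theta-4\varepsilon)\Theta L$. Take $\theta=1-\gamma$ for the bounds in mean, and $\theta=\min(1-\gamma,\frac12)$ for the bounds in probability. Then let $\varepsilon\downarrow0$. □

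**PROOF OF THEOREM 1.2.** Take $\gamma=0$, $\theta=1$ and $\Psi_I=\min_I\Psi$. By (4.4), the block averages of $V$ have bounded second moments. Hence (4.8) and Lemma 4.1 give $\mathbb E\langle\mathcal E_n,V\rangle=S_n+o(L)$. Again by (4.4),
$$\mathbb E\int_a^b\{V-V_n/(1-G)\}^2dx\le C\varepsilon L+o(L).$$
Letting $\varepsilon\downarrow0$, we get
$$\mathbb E\int_a^b\mathcal E_n\,\frac{V_n}{1-G}\,\Psi\,dx=\sigma^2\Theta L+o(L). \tag{4.9}$$
Expand the square in (1.6), and apply (4.9) and (1.5). □

**PROOF OF THEOREM 2.1(iii).** Suppose that $\mathbb E\,\mathcal I_n=O(L)$ along a subsequence, so that (4.9) holds along it. By the Cauchy–Schwarz inequality, the event $\{\mathcal I_n\le c\sigma^2\Theta L\}$ contributes at most $(\sqrt c+o(1))\sigma^2\Theta L$ to (4.9). Its complement contributes $o(L)$, because $\int_a^bV_n^2dx$ has second moment $O(L^2)$. This contradicts (4.9). □

### 4.3. A dyadic construction without rounding errors

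The upper bounds are obtained in two stages. We first construct a coupling whose error is an explicit quadratic form. We then modify the Gaussian side along a flow.

Choose $m=2^J$ so that $\ell=n/m\in[L^{20},2L^{20})$. The points $j/m$ form the *grid*, and they cut $[0,1]$ into *cells*. Let $\mathcal H\subset L^2[0,1]$ consist of the functions that are constant on cells and have integral zero. Let $w$ be a standard Gaussian element of $\mathcal H$. Then $B^w(x)=\int_0^xw$ is a Brownian bridge interpolated linearly between grid points.

Let $Q$ be a dyadic interval with $|Q|\ge2/m$, with left half $Q'$ and right half $Q''$. Put
$$z_Q=|Q|^{-1/2}\int_Qw,\qquad\omega_Q=|Q|^{-1/2}\Big(\int_{Q'}w-\int_{Q''}w\Big),$$
and let $\Delta_Q$ be the tent function of height one on $Q$. The $\omega_Q$ are independent standard normal variables, and $B^w=\frac12\sum_Q|Q|^{1/2}\omega_Q\Delta_Q$. Define
$$D(w)=\frac14\sum_Qz_Q\,\omega_Q\,\Delta_Q. \tag{4.10}$$

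In the usual dyadic construction, each generation incurs a rounding error, and these errors would affect the constant. We avoid them by splitting real masses. Write $x!=\Gamma(x+1)$. For real $N>0$, let
$$b_N(x)=\frac{2^{-N}N!}{x!\,(N-x)!}.$$
Let $N/2+\tau_N(\cdot)$ be the increasing map that carries $N(0,1)$ to the law on $[0,N]$ with density proportional to $b_N$. Define
$$N_{[0,1]}=n,\qquad N_{Q'}=N_Q/2+\tau_{N_Q}(\omega_Q),\qquad N_{Q''}=N_Q-N_{Q'}.$$
Let $s_j(w)$ be the total mass of the first $j$ cells.

The first step of the next proof is a continuous analogue of the quantile inequality of Carter and Pollard (2004).

**LEMMA 4.3.** *If $\max_Q|\omega_Q|\le L$, then uniformly in $j$,*
$$s_j(w)=j\ell+n^{1/2}B^w(j/m)+D(w)(j/m)+o(1).$$

PROOF. We first show that
$$\tau_N(\omega)=\tfrac12N^{1/2}\omega+O(L^3N^{-1/2})\qquad\text{for }|\omega|\le L,\quad\ell/2\le N\le n. \tag{4.11}$$
Let $\mathcal N$ be standard normal. The variable $Y=2N^{-1/2}\tau_N(\mathcal N)$ has an even density $e^{-\phi}$. The bounds $1/(x+1)\le(\log x!)''\le1/x$ give
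$$N/(N+2)\le\phi''(y)\le(1-y^2/N)^{-1}.$$
Let $0\le\omega\le L$ and $y=2N^{-1/2}\tau_N(\omega)$. By monotonicity of likelihood ratios on the half-line, the left inequality gives $y\le\omega(1+2/N)^{1/2}$.

On $[0,3L]$ we have $\phi''\le\rho^2$, where $\rho^2=1+10L^2/N$. The same comparison, applied to the laws conditioned on this interval, gives
$$\mathbb P(|\mathcal N|\le\omega)=\mathbb P(|Y|\le y)\le\mathbb P(|\mathcal N|\le\rho y)+\mathbb P(|\mathcal N|>3L).$$
Thus $\omega\le\rho y+e^{-3L^2}$, and (4.11) follows.

Next, $z_{[0,1]}=0$, and the two halves of $Q$ have $z$-values $(z_Q\pm\omega_Q)/\sqrt2$. Hence $|z_Q|\le3L$ for all $Q$. Suppose inductively that
$$\big|N_Q-n|Q|-(n|Q|)^{1/2}z_Q\big|\le2L^2.$$
Then $N_Q^{1/2}=(n|Q|)^{1/2}+z_Q/2+O(L^2(n|Q|)^{-1/2})$. By (4.11),
$$\tau_{N_Q}(\omega_Q)-\tfrac12(n|Q|)^{1/2}\omega_Q=\tfrac14z_Q\omega_Q+O\big(L^3(n|Q|)^{-1/2}\big).$$
The right side is at most $L^2$ in absolute value, so the induction hypothesis passes to $Q'$ and $Q''$.

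Finally, $s_j-j\ell=\sum_Q\tau_{N_Q}(\omega_Q)\Delta_Q(j/m)$. The remainders add up to $O(L^3\ell^{-1/2})=o(1)$. □

**LEMMA 4.4.** *A uniform sample of size $n$ can be coupled with $w$ so that, outside an event of negligible probability, the number of sample points in $[0,j/m]$ is within $3$ of $s_j(w)$ for every $j$.*

PROOF. *Step 1.* Let $N\ge1$. Cauchy's beta integral states that, for all real $x$,
$$b_N(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^N(t/2)\,e^{it(x-N/2)}\,dt.$$
The reflection formula gives, for $y>0$,
$$|b_N(-y)|=|b_N(N+y)|=2^{-N}\frac{|\sin\pi y|}{\pi}\,\frac{\Gamma(y)\,N!}{(N+y)!}\le2^{-N}\min(1,y^{-2}).$$
By Fourier inversion and Poisson summation, $b_N$ has integral $1$ over $\mathbb R$, and sum $1$ over every translate of $\mathbb Z$. Consequently,

$$b_N1_{[0,N]}\text{ has mass }1+O(2^{-N}),\text{ for Lebesgue measure and on every translate of }\mathbb Z. \tag{4.12}$$

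Let $\mathsf F$ and $\mathsf F^*$ be the distribution functions of the normalized continuous and lattice laws. The function $b_N$ increases on $[0,N/2]$ and decreases on $[N/2,N]$. Compare sums with integrals over the left tail when $x\le N/2-1$, and over the right tail when $x\ge N/2$. Use monotonicity in between. With (4.12) and symmetry, this gives
$$\mathsf F(x-2)-C2^{-N}\le\mathsf F^*(x-)\le\mathsf F^*(x)\le\mathsf F(x+2)+C2^{-N}.$$
On $|x-N/2|\le N/8+3$, the function $2^Nb_N$ tends to infinity uniformly. So for large $N$, the quantile coupling moves every lattice point with $|x-N/2|\le N/8$ by at most $3$.

*Step 2.* For $0=s_0\le s_1\le\dots\le s_m=n$, let
$$\Pi(s)=\frac{m^{-n}\,n!}{\prod_j(s_j-s_{j-1})!}.$$
The cumulative sample counts have density $\Pi$ with respect to counting measure. As a function of $s_j$ alone, $\Pi$ is proportional to $b_N(s_j-s_{j-1})$ with $N=s_{j+1}-s_{j-1}$. Given the coordinates of one parity, it factorizes in the others.

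Starting from the cumulative counts, apply the coupling of Step 1 independently to all odd coordinates. Then do the same to all interior even coordinates, given the new odd ones. Except with negligible probability, all cell counts lie in $[0.9\ell,1.1\ell]$. In that case each coordinate moves by at most $3$, and all increments remain above $\ell/2$.

By (4.12), on this set each stage replaces counting measure by Lebesgue measure in the coordinates concerned. In doing so, it increases the bound on the density by a factor of at most $1+O(m2^{-\ell})$. So, apart from negligible mass, the final law is dominated by $(1+O(m2^{-\ell}))\Pi(s)\,ds$ on the set where all increments exceed $\ell/2$.

The product $\prod_Qb_{N_Q}(N_{Q'})$ telescopes to $\Pi(s)$. By (4.12), the density of $s(w)$ on that set is also $(1+O(m2^{-\ell}))\Pi(s)$. The two laws are therefore at negligible total variation distance. A maximal coupling completes the proof. □

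**REMARK 4.1.** The terms of (4.10) are orthogonal, $\mathbb Ez_Q^2=1-|Q|$, and $\int\Delta_Q^2=|Q|/3$. Hence $\mathbb E\int_0^1D^2dx\sim L/(48\log2)$. This exceeds $\sigma^2L$ by the factor in Remark 1.1(iii).

### 4.4. Correction by a flow

For a vector field $v$ on $\mathcal H$, write
$$\partial^*v=\langle w,v(w)\rangle_{\mathcal H}-\operatorname{div}v(w).$$
Then $\mathbb E\langle v,\nabla\varphi\rangle_{\mathcal H}=\mathbb E[\varphi\,\partial^*v]$ for suitable test functions $\varphi$.

By a *quadratic field* we mean a polygonal function $V(w)$ on the grid that vanishes at $0$ and $1$ and whose values are centered quadratic forms in $w$. Its derivative $V'$ is a vector field on $\mathcal H$. Let $V^{(2)}$ be the homogeneous quadratic part of $V$. We call $\int_0^1w\,dV^{(2)}$ the *cubic form* of $V$.

The operator $\partial^*$ maps the second chaos into the third. Hence $\partial^*V'$ is the unique element of the third chaos whose leading part is the cubic form of $V$.

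Splitting $Q$ into its halves changes the integral of the cube of the piecewise average of $w$ by $3|Q|^{-1/2}z_Q\omega_Q^2$. Also $\int w\,d\Delta_Q=2|Q|^{-1/2}\omega_Q$. Therefore
$$\text{the cubic form of }D\text{ is }\ \tfrac16\int_0^1w^3\,dx. \tag{4.13}$$
The next proposition shows that other fields with this cubic form are also errors of couplings.

**PROPOSITION 4.1.** *Let $V$ be a quadratic field with $\sup_x\mathbb EV(x)^2\le CL$. Assume that*
$$\eta:=n^{-1/2}\,\mathbb E|\partial^*(D-V)'|\le L^{-6}.$$
*Then there are a coupling of $a_n$ with a Brownian bridge $B$ and an event $\Omega_n$ with the following properties. The probability of $\Omega_n^c$ is at most $\eta$ plus a negligible term. For every finite signed measure $\mu$ on $[0,1]$, the error $e=n^{1/2}(a_n-B)$ satisfies*
$$\Big\|1_{\Omega_n}\int e\,d\mu\Big\|_2\le\Big\|\int V\,d\mu\Big\|_2+C\,|\mu|([0,1])\log L. \tag{4.14}$$

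PROOF. Put
$$\mathsf N(w)=\max\Big(L^{-1}\max_Q|\omega_Q|,\ L^{-3}\sup_x|V(w)(x)|\Big),\qquad\vartheta=\min\{1,(2-\mathsf N)_+\}.$$
By Fact 4.2, $\mathbb P(\mathsf N>1)$ is negligible. The vector field $v=n^{-1/2}\vartheta\,(D-V)'$ is Lipschitz and compactly supported. The gradient of $\vartheta$ is bounded by a power of $n$ and vanishes on $\{\mathsf N<1\}$. Thus $\eta':=\mathbb E|\partial^*v|$ is at most $\eta$ plus a negligible term.

Let $w_r$, $0\le r\le1$, solve $\dot w_r=v(w_r)$ with $w_0=w$. For smooth bounded $\varphi$, we have almost everywhere
$$\partial_r\varphi(w_r)=\big\langle v(w),\nabla_w[\varphi(w_r)]\big\rangle_{\mathcal H}.$$
Hence $\frac d{dr}\mathbb E\varphi(w_r)=\mathbb E[\varphi(w_r)\,\partial^*v(w)]$. So the law of each $w_r$ is within $\eta'$ of the law of $w$ in total variation.

Choose a standard Gaussian $w^*$ with $\mathbb P(w^*\ne w_1)\le\eta'$. Let $\Omega_n$ be the event that $w^*=w_1$, that $\mathsf N(w)\le1$, and that the coupling of Lemma 4.4 succeeds.

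On the support of $\vartheta$ we have $\sup|D-V|\le CL^3$. So along the flow, each $z_Q$ and each $\omega_Q$ changes by at most $CL^3(n|Q|)^{-1/2}$. It follows that, on $\Omega_n$,
$$\sup_{r,x}|D(w_r)-D(w)|\le CL^4\ell^{-1/2}=o(1).$$
By Lemmas 4.3 and 4.4, on $\Omega_n$ and at all grid points,
$$\begin{aligned}n^{1/2}(a_n-B^{w^*})&=D(w)-\int_0^1\vartheta(w_r)(D-V)(w_r)\,dr+O(1)\\&=\int_0^1\vartheta(w_r)V(w_r)\,dr+D(w)\int_0^1\{1-\vartheta(w_r)\}\,dr+O(1).\end{aligned}$$
Normalize $\mu$ so that $|\mu|([0,1])=1$. Since $|\vartheta V|\le2L^3$,
$$\mathbb E\Big\{\vartheta(w_r)\int V(w_r)\,d\mu\Big\}^2\le\mathbb E\Big\{\int V(w)\,d\mu\Big\}^2+4L^6\eta'.$$
On $\Omega_n$, the term containing $D(w)$ has second moment at most $CL^6\{\eta'+\mathbb P(\mathsf N>1)\}=O(1)$. Minkowski's inequality now gives (4.14) for the linear interpolation of the error.

It remains to fill in the cells. Condition on all the variables constructed so far, and treat the cells independently. In a cell containing $N$ points, couple their positions with a standard bridge $\beta$ by Fact 4.1. Then add $m^{-1/2}\beta$, rescaled to the cell, to $B^{w^*}$.

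The conditional law of these bridges does not depend on the conditioning. So the resulting process $B$ is a Brownian bridge. At each point, the additional error has $L^2$ norm at most
$$C\|\log(N+1)\|_2+C\|N^{1/2}-\ell^{1/2}\|_2\le C\log L. \qquad\square$$

We now choose $V$. For censored data, we also need the error to be small at finitely many prescribed points.

**PROPOSITION 4.2.** *Let $\mathcal T\subset[0,1]$ be a finite set containing $0$ and $1$, and let $t_1=1$ or $t_1=L^{14}/n$. There are couplings and events $\Omega_n$ such that $\mathbb P(\Omega_n^c)$ is negligible in the first case and tends to zero in the second. They satisfy (4.14), with $V$ replaced by a centered process $\hat V$ that has the following properties.*

*(a) $\|\hat V(x)\|_2=O(1)$ for $x\in\mathcal T$.*

*(b) For an absolute constant $C_0$, uniformly in $x,x'$,*
$$|\mathbb E\hat V(x)\hat V(x')|\le C_0\log\frac1{|x-x'|\vee m^{-1}}+O(1).$$

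*(c) For each $d>0$, uniformly over $x,x'$ at distance at least $d$ from $\mathcal T$,*
$$\mathbb E\hat V(x)\hat V(x')=\sigma^2\log_+\frac{\sqrt{t_1}}{|x-x'|\vee m^{-1}}+O(1).$$

PROOF. Round the points of $\mathcal T$ to the grid, and cut $[0,1]$ there into pieces. Let $P_t$ be the semigroup generated by $d^2/dx^2$ with Neumann conditions on each piece, and let $q_t$ be its kernel. The method of images gives, within each piece,
$$|\partial_x^jq_t(x,y)|\le Ct^{-j/2}p_{2t}(x-y),\qquad j=0,1,2,\quad t\le2. \tag{4.15}$$
The constant is absolute when $t$ is less than the squared length of the shortest piece.

Define a quadratic field by its values at the grid points:
$$V^\sharp(x)=-\frac12\int_0^{t_1}\partial_xP_t\big[{:}(P_tw)^2{:}\big](x)\,dt.$$
It vanishes at the ends of the pieces. With $u_t=P_tw$, its cubic form is
$$-\frac12\int_0^{t_1}\!\!\int_0^1u_t^2\,\partial_x^2u_t\,dx\,dt=\frac16\int_0^1w^3\,dx-\frac16\int_0^1u_{t_1}^3\,dx. \tag{4.16}$$

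If $t_1=1$, put $\chi=\frac16P_1[{:}u_1^2{:}]$. Let $V$ have the grid values
$$V(x)=V^\sharp(x)+\int_0^x\chi-x\int_0^1\chi.$$
The added term has bounded variance and cubic form $\frac16\int u_1^3$. By (4.13) and (4.16), $\eta=0$.

If $t_1=L^{14}/n$, take $V=V^\sharp$. Then $\partial^*(D-V)'=\frac16\int{:}u_{t_1}^3{:}\,dx$. Realize $w$ as the projection on $\mathcal H$ of a white noise $\hat w$ on $[0,1]$. Wick powers of $P_tw$ are conditional expectations of those of $P_t\hat w$. Hence
$$n\eta^2\le C\iint q_{2t_1}^3\,dx\,dy\le C/t_1,$$
so that $\eta\le CL^{-7}$.

In both cases, put
$$\hat V(x)=-\frac12\int_{m^{-2}}^{t_1}\partial_xP_t\big[{:}(P_t\hat w)^2{:}\big](x)\,dt.$$
Since $\mathbb Ew(y)^2\le m$, the range $t\le m^{-2}$ contributes $O(1)$ to $\|V^\sharp(x)\|_2$. For $x,x'$ in the same cell, (4.15) gives
$$\|\hat V(x)-\hat V(x')\|_2\le Cm^{-1}\int_{m^{-2}}^{t_1}t^{-3/2}\,dt=O(1).$$
This proves (a). It also shows that $V(x)=\mathbb E[\hat V(x)\mid w]+O(1)$ in $L^2(\mathbb P)$, uniformly on $[0,1]$.

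Property (b) follows from (4.15) and (4.5). The range of $t+t'$ in which the constants depend on $\mathcal T$ contributes only $O(1)$.

For (c), expand the kernels in images. Any term that involves a reflected kernel, or integration outside the piece, is at most $C(tt')^{-1/2}T^{-1}e^{-cd^2/T}$. These terms together contribute $O(1)$, and the remaining term is (4.4). If $x$ and $x'$ lie in different pieces, both sides of (c) are $O(1)$.

By (b), $\mathbb EV(x)^2\le CL$. Proposition 4.1 and Jensen's inequality complete the proof. □

### 4.5. Upper bounds in Theorems 1.1 and 2.1

Let $H^{(j)}(x)=\mathbb P(Z_1\le x,\ \delta_1=j)$ and $p=\mathbb P(\delta_1=1)$. As in Fact 4.1 of Deheuvels and Einmahl (2000), generate the observations from a uniform sample by the quantile transforms of $H^{(1)}$ and $H^{(0)}$. The two subdistribution empirical processes are then $a_n(H^{(1)})$ and $a_n(p+H^{(0)})-a_n(p)$.

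Since $d\Lambda=dH^{(1)}/(1-H)$, integration by parts gives $\bar\alpha_n=\mathcal Aa_n$, where
$$\begin{aligned}\mathcal Ay(x)=\frac{y(H^{(1)}(x))}{1-G(x)}+(1-F(x))\Big\{&-\int_0^x\frac{y(H^{(1)})}{(1-H)^2}\,dH\\&+\int_0^x\frac{y(H^{(1)})+y(p+H^{(0)})-y(p)}{(1-H)^2}\,dH^{(1)}\Big\}.\end{aligned}$$
Thus, for $x\le b'$,
$$\mathcal Ay(x)=\frac{y(H^{(1)}(x))}{1-G(x)}+\int y\,d\mu_x, \tag{4.17}$$
where all the measures $|\mu_x|$ are dominated by one finite measure $\mu^*$ on $[0,1]$.

Fix $\varepsilon>0$. Choose $\mathcal T$ so that $\sum_{y\notin\mathcal T}\mu^*(\{y\})^2\le\varepsilon$, and take the coupling of Proposition 4.2. The process $\mathcal G_n=\mathcal AB$ is continuous, centered and Gaussian, with the covariance of $\bar\alpha_n$. It is therefore a copy of $\mathcal G$.

By (a), (b) and dominated convergence,
$$\sup_{x\le b'}\mathbb E\Big\{\int\hat V\,d\mu_x\Big\}^2\le(C_0\varepsilon+o(1))L.$$
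Combining this with (4.14), (4.17) and Lemma 4.1, we obtain
$$\sup_{x\le b'}\mathbb E\Big[1_{\Omega_n}\Big\{\mathcal E_n(x)-\frac{e(H^{(1)}(x))}{1-G(x)}\Big\}^2\Big]\le(C_0\varepsilon+o(1))L. \tag{4.18}$$

Put $\theta_1=1$ if $t_1=1$, and $\theta_1=1/2$ otherwise. Then $\log(m\sqrt{t_1})=\theta_1L+o(L)$. Let $y,y'$ be at distance at least $d$ from $\mathcal T$, with $|y-y'|\le Ch_n$. By (4.14) and (c),
$$\mathbb E[1_{\Omega_n}e(y)^2]\le(\sigma^2\theta_1+o(1))L,$$
$$\mathbb E[1_{\Omega_n}\{e(y)-e(y')\}^2]\le\big(2\sigma^2\min(1-\gamma,\theta_1)+o(1)\big)L.$$
At all other points, (b) gives the bound $CL$.

On $[a',b']$, the density $f(1-G)$ of $H^{(1)}$ is bounded away from $0$ and $\infty$. So the set of $x\in[a,b]$ for which $H^{(1)}(x)$ is within $2d$ of $\mathcal T$ has measure tending to zero with $d$. Integrate the bounds above, using (4.18) and the continuity of $G$, and let $d\downarrow0$. Then let $\varepsilon$ tend to zero slowly with $n$. We obtain couplings for which, respectively,
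$$\mathbb E[1_{\Omega_n}\mathcal I_n]\le(\sigma^2\Theta\,\theta_1+o(1))L,\qquad
\mathbb E[1_{\Omega_n}\mathcal J_n]\le\big(2\sigma^2\Theta\min(1-\gamma,\theta_1)+o(1)\big)L. \tag{4.19}$$

For $t_1=1$, we may keep $\mathbb P(\Omega_n^c)\le n^{-10}$. Since $\big\|\sup|\mathcal E_n|\big\|_4\le Cn$, the event $\Omega_n^c$ contributes $o(1)$ to the expectations. This proves the upper bounds in Theorem 1.1.

For $t_1=L^{14}/n$, we may keep $\mathbb P(\Omega_n)\to1$. The right sides of (4.19) then match the lower bounds in probability of Section 4.2. If nonnegative variables $A_n$ satisfy $A_n\ge c-o_P(1)$ and $\mathbb EA_n\le c+o(1)$, then $A_n\to c$ in probability. Applying this to $1_{\Omega_n}\mathcal I_n/L$ and $1_{\Omega_n}\mathcal J_n/L$ completes the proof of Theorem 2.1. □
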